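# On the accuracy of the Bethe approximation at unstable fixed points of Loopy Belief Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** It is widely believed that the Bethe approximation is poor when Loopy Belief Propagation (LBP) fails to converge. We prove a form of this principle for individual binary networks with bounded degrees and parameters, with no assumption of randomness and no restriction on loops. If a fixed point has extensively many unstable directions, then after an arbitrarily small change of the local fields, either its beliefs are far from the exact marginals, or every fixed point has an error bounded below independently of the system size. This is an Almeida–Thouless theorem for single instances. For regular graphs of large girth in zero field, with interactions of equal strength and arbitrary signs, no perturbation is needed: below the spin-glass temperature, the paramagnetic marginals and free energy cannot both be asymptotically exact. For marginals alone, the unperturbed principle is false. We construct uniform antiferromagnets, arbitrarily far beyond the instability, for which the paramagnetic fixed point gives every local marginal asymptotically exactly.

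## 1. Introduction

The Bethe approximation is used both in the statistical physics of disordered systems and in inference on graphical models. Its stationary points are the fixed points of Loopy Belief Propagation (LBP) [1]. LBP may fail to converge even where the Bethe free energy has a local minimum. Slower algorithms can still locate such a minimum, and one would like to know whether it is worth finding.

Experiments suggest that it is not [2, 3]. Mooij and Kappen [4] present their stability analysis of binary networks as a first step towards understanding this. They observe that the paramagnetic minimum of a spin glass or an antiferromagnet generally survives at low temperature, while the bulk of the spectrum of linearized LBP grows beyond the unit circle. They conjecture that the spin-glass instability of the algorithm coincides, for large systems, with a phase transition of the exact distribution. They leave its relation to the Almeida–Thouless (AT) line [5] open.

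The closest rigorous results concern random ensembles. Toninelli [6] showed that the replica-symmetric free energy of the Sherrington–Kirkpatrick model is wrong beyond the AT line. For a class of sparse random factor graphs, the paramagnetic solution fails beyond the Kesten–Stigum bound [7]. For the antiferromagnet on a random regular graph this bound is the exact transition point [8] (see also [9]). Shriver [10] showed that tree-indexed Markov chains beyond the bound cannot be modelled on typical random regular graphs. All these arguments use the randomness of the interactions or of the graph. Bounds on non-backtracking eigenvalues are available for individual graph sequences [11], but they do not address accuracy.

Applications involve one given network, and that is the case treated here. Theorem 1 shows that extensive instability implies inaccuracy, up to an arbitrarily small change of the fields. Theorem 2 shows that no regular graph of large girth, whatever the signs of its interactions, stays paramagnetic throughout an interval of temperatures extending from infinity to below the instability. Theorem 3 shows that an extensively unstable fixed point can nevertheless have asymptotically exact local marginals at a prescribed temperature.

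Section 2 fixes notation. Section 3 treats general binary networks, and section 4 treats the paramagnetic fixed point on regular graphs. The proofs for section 4 are in the appendices.

## 2. The Bethe approximation and the LBP algorithm

### 2.1. The graphical model

Let $G=(V,E)$ be a simple graph with $N$ vertices, and let $N_i$ be the set of neighbours of $i$. We absorb the temperature into the parameters and write

$$P_\theta(s)=\frac1Z\exp\Big(\sum_{(ij)\in E}J_{ij}s_is_j+\sum_i\theta_is_i\Big),\qquad s\in\{-1,1\}^V. \tag{1}$$

The interactions $J$ will be fixed while the fields $\theta$ vary. We denote by $P(\theta)$ the family of exact pair marginals on the edges.

### 2.2. LBP and its error

LBP iterates the map $F$ given by

$$\tanh F(\nu)_{ij}=\tanh J_{ij}\,\tanh h_{i\setminus j},\qquad h_{i\setminus j}=\theta_i+\sum_{k\in N_i\setminus j}\nu_{ki}. \tag{2}$$

Its fixed points form a nonempty compact set. A fixed point $\nu$ has pair beliefs $b(\nu)=(b_{ij})$, where

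$$b_{ij}(s_i,s_j)\propto\exp(J_{ij}s_is_j+h_{i\setminus j}s_i+h_{j\setminus i}s_j).$$

We measure errors by

$$\operatorname{dist}(p,p')=\frac1N\sum_{e\in E}\|p_e-p'_e\|_1,\qquad \operatorname{err}(\theta)=\min_\nu\operatorname{dist}\big(P(\theta),b(\nu)\big).$$

The minimum runs over all fixed points for the fields $\theta$, stable or not. A lower bound on $\operatorname{err}(\theta)$ therefore applies to every algorithm that returns a stationary point of the Bethe free energy.

### 2.3. Local stability

For edge weights $w_{ij}=w_{ji}$, define a matrix indexed by directed edges:

$$A(w)_{ij,kl}=w_{ij}\,\delta_{il}\,\mathbf 1_{N_i\setminus j}(k).$$

At a fixed point, let $r_{ij}$ be the correlation coefficient of $b_{ij}$, and let $\sigma_i$ be the standard deviation of $s_i$ under the beliefs. Differentiating the mean of $s_j$ under $b_{ij}$ gives $\partial F_{ij}/\partial h_{i\setminus j}=r_{ij}\sigma_i/\sigma_j$. Rescaling message $ij$ by $\sigma_j$ then shows that the Jacobian $F'(\nu)$ is similar to $A(r)$, as observed by Watanabe and Fukumizu [12].

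We measure instability by

$$S(\nu)=\frac1N\sum_\lambda\log^+|\lambda|, \tag{3}$$

where $\lambda$ runs over the eigenvalues of $F'(\nu)$ with multiplicity, and $\log^+=\max(\log,0)$. For bounded degrees, $S(\nu)\to0$ means that for every $\delta>0$ only $o(N)$ eigenvalues have modulus above $1+\delta$.

Isolated outliers are deliberately ignored. The antiferromagnetic outlier of [4], for example, destabilizes undamped LBP on random regular graphs at temperatures where the Bethe free energy is still asymptotically exact [8].

## 3. Stability and accuracy for binary networks

### 3.1. Instability implies inaccuracy

**Theorem 1** *For all $D$ and $J_{\max}$ there is a constant $C$ with the following property. Consider any network with degrees at most $D$ and $|J_{ij}|,|\theta_i|\le J_{\max}$. Let $\delta,\eta\in(0,\frac12]$, and let $\nu$ be an LBP fixed point with $S(\nu)\ge\delta$. Then there are fields $\theta'\in\Theta:=\theta+\{-\eta,0,\eta\}^V$ such that*

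$$\operatorname{dist}\big(P(\theta'),b(\nu)\big)\ge\frac{\delta^3}{C}\qquad\text{or}\qquad\operatorname{err}(\theta')\ge(\delta\eta)^{C/\delta}. \tag{4}$$

Neither bound depends on $N$, and the first does not depend on $\eta$. Taking $\eta$ small and then $N$ large gives the following.

**Corollary** *Consider networks with uniformly bounded degrees and parameters, fields $\theta^N$ and fixed points $\nu^N$. Suppose that*

*(a) for some $\eta>0$, $\ \sup_{\|\theta'-\theta^N\|_\infty\le\eta}\operatorname{err}(\theta')\to0$;*

*(b) $\lim_{\eta\downarrow0}\limsup_N\sup_{\|\theta'-\theta^N\|_\infty\le\eta}\operatorname{dist}(P(\theta'),b(\nu^N))=0$.*

*Then $S(\nu^N)\to0$.*

Condition (a) says that the Bethe approximation is asymptotically exact on an open set of fields. Condition (b) says that $\nu^N$ is the correct fixed point and that the marginals do not jump at $\theta^N$. Inside such a phase, LBP is asymptotically stable or marginal in all but $o(N)$ directions.

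The proof has three steps. Accuracy at three values of a single field forces exact correlations to multiply along paths. A weak measurement of the spins produces fields at which the exact spin-glass susceptibility is bounded. Together, these facts constrain the spectrum of $F'(\nu)$.

In this section, $C$ and the constants in $O(\cdot)$ depend only on $D$ and $J_{\max}$, and may change from line to line. We take $D\ge2$. For fields in $\Theta$, all entries of the exact pair marginals and of the beliefs are at least $1/C$.

### 3.2. The Bethe equations for the exact marginals

For fields $\theta'\in\Theta$, write the exact marginals as

$$P_i\propto e^{H_is_i},\qquad P_{ij}\propto\exp(\hat J_{ij}s_is_j+\hat h_{ij}s_i+\hat h_{ji}s_j),$$

and put

$$\Delta_i(\theta')=\Big|H_i-\theta'_i-\sum_{j\in N_i}(H_i-\hat h_{ij})\Big|+\sum_{j\in N_i}|\hat J_{ij}-J_{ij}|.$$

This expression vanishes if the marginals are replaced by the beliefs of a fixed point, since then $\hat J=J$ and $H_i-\hat h_{ij}=\nu_{ji}$. It is Lipschitz in the marginals, so

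$$\sum_i\Delta_i(\theta')\le CN\operatorname{err}(\theta'). \tag{5}$$

Let $c_{ki}$ be the exact correlation coefficient of $s_k$ and $s_i$, for any two vertices. For a pair distribution $p$ with marginals $p_i,p_j$, define

$$R_{ij}(p)=\frac{(1-e^{-4J_{ij}})\,p(+,+)\,p(-,-)}{\sqrt{p_i(+)p_i(-)p_j(+)p_j(-)}}.$$

Replacing $J_{ij}$ by the interaction parameter of $p$ gives the correlation coefficient of $p$. Hence $r_{ij}=R_{ij}(b_{ij})$, and the numbers $\rho_{ij}:=R_{ij}(P_{ij})$ satisfy

$$|\rho_{ij}-c_{ij}|\le C|\hat J_{ij}-J_{ij}|,\qquad |\rho_{ij}|\le C,\qquad |r_{ij}|\le e^{C\|b_{ij}-P_{ij}\|_1}|\rho_{ij}|. \tag{6}$$

For a walk $\gamma$, let $\rho_\gamma$ be the product of $\rho$ over its edges.

### 3.3. The response to a single field

Fix $\theta'\in\Theta$, an integer $L\ge1$ and $\tau>0$. Call a vertex $k$ *good* if $\Delta_i\le\tau$ for all $i$ within distance $L$ of $k$, at each of the three elements of $\Theta$ that agree with $\theta'$ outside $k$.

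**Lemma 1** *There is a constant $C_1$ such that the following holds if $C_1L\sqrt\tau/\eta^2\le\omega\le1$ and $k$ is good. The non-backtracking walks $\gamma$ from $k$ of length at most $L$ with $|\rho_\gamma|\ge\omega$ have distinct endpoints. If such a walk ends at $i$, then $|c_{ki}|\ge|\rho_\gamma|/2$.*

**Proof.** Put $u=\sqrt\tau/\eta$. Let $z_i$ be $s_i$ normalized to mean zero and variance one under $P_{\theta'}$. Changing the field at $k$ multiplies $P_{\theta'}$ by a density $1+\lambda z_k$ with values in $[1/C,C]$. The three field values give three bounded values of $\lambda$, one of which is zero. They are at least $\eta/C$ apart.

Consider an edge $(ij)$ with an endpoint within distance $L$ of $k$, and write

$$\phi(s_i,s_j)=\mathbb E[z_k\mid s_i,s_j]=\alpha_0+\alpha_is_i+\alpha_js_j+\alpha_{ij}s_is_j.$$

The change of field multiplies $P_{ij}$ by $1+\lambda\phi$, and it changes $\hat J_{ij}$ by at most $2\tau$. The determinant of the $2\times2$ table $1+\lambda\phi$ is therefore $O(\tau)$. This determinant equals

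$$4\lambda\big[\alpha_{ij}+\lambda(\alpha_0\alpha_{ij}-\alpha_i\alpha_j)\big].$$

Using both nonzero values of $\lambda$, we find $\alpha_{ij}=O(u^2)$ and $\alpha_i\alpha_j=O(u^2)$.

Orient the edge as $i\to j$ if $|\alpha_j|\le|\alpha_i|$, breaking ties arbitrarily. Then $\phi$ is within $O(u)$ of a function of $s_i$. Since $\mathbb E[\phi\mid s_i]=c_{ki}z_i$, this means that

$$\phi=c_{ki}z_i+O(u). \tag{7}$$

Multiplying by $z_j$, taking expectations and using (6) gives

$$c_{kj}=\rho_{ij}c_{ki}+O(u)\qquad\text{for }i\to j. \tag{8}$$

For large $C_1$ we also have $|\rho_{ij}|\le1$ on these edges, because $|c_{ij}|\le1-1/C$.

Now fix one nonzero $\lambda$, and denote the resulting changes by a dot. The marginal $P_i$ is multiplied by $1+\lambda c_{ki}z_i$, so $|\dot H_i|\ge\eta|c_{ki}|/C$. On an edge $i\to j$, equation (7) shows that $\hat h_{ij}$ changes by $\dot H_i+O(u)$ and that $\hat h_{ji}$ changes by $O(u)$. Let $i$ be within distance $L$ of $k$, and let $n_i$ be the number of edges pointing into $i$. The bound $\Delta_i\le\tau$ at both field values gives

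$$(1-n_i)\dot H_i-\dot\theta_i=O(u).$$

At $k$ we have $\dot H_k=\dot\theta_k$ and $|\dot\theta_k|\ge\eta$, while $\dot\theta_i=0$ elsewhere. Since $u\le\eta\omega/(C_1L)$, for large $C_1$ it follows that

$$n_k=0,\qquad n_i=1\ \text{ if }i\ne k\text{ and }|c_{ki}|\ge\omega/2. \tag{9}$$

Follow a walk $\gamma$ as in the statement. All its initial segments have absolute weight at least $\omega$, and its first edge points away from $k$. Suppose that an initial segment $\gamma'$, ending at $i$, follows the orientation. Then $i\ne k$, and (8) gives

$$|c_{ki}-\rho_{\gamma'}|\le CLu\le\omega/2.$$

By (9), the last edge of $\gamma'$ is the only edge pointing into $i$. So the next edge of $\gamma$ also follows the orientation. Induction proves the bound on $c_{ki}$. Finally, the endpoint determines the walk, by following the unique incoming edges back to $k$. □

### 3.4. Fields with bounded susceptibility

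The next lemma is a version of Montanari's pinning argument [13], with weak observations.

**Lemma 2** *There is a random $\theta'\in\Theta$ with*

$$\mathbb E\sum_{k,i}c_{ki}^2\le CN/\eta^2, \tag{10}$$

*such that each coordinate, given all the others, takes each of its three values with probability at least $1/C$.*

**Proof.** Draw $s$ from $P_\theta$, and observe each site independently with probability $p$. At an observed site, draw $y_k\in\{-\eta,\eta\}$ with probability $e^{y_ks_k}/(2\cosh\eta)$. Elsewhere put $y_k=0$. The posterior of $s$ is $P_{\theta+y}$, and we take $\theta'=\theta+y$. The last assertion holds for every $p\in[\frac13,\frac23]$.

Let $m_i(y)$ be the posterior mean of $s_i$, and let $q(p)=\mathbb E\sum_im_i(y)^2\in[0,N]$. Write $y^{(k)}$ for $y$ with its $k$th coordinate set to zero. By orthogonality of martingale increments,

$$q'(p)=\sum_{k,i}\mathbb E\Big[\big(m_i(y)-m_i(y^{(k)})\big)^2\ \Big|\ k\text{ observed}\Big]\ge\frac{\eta^2}{C}\sum_{k,i}\mathbb E\,c_{ki}(y^{(k)})^2.$$

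Up to a factor in $[1/C,C]$, the coefficient $c_{ki}$ equals the difference between the conditional means of $s_i$ given $s_k=1$ and given $s_k=-1$. That difference does not depend on $y_k$, so we may replace $c_{ki}(y^{(k)})$ by $c_{ki}(y)$. Now choose $p\in[\frac13,\frac23]$ with $q'(p)\le3N$. □

### 3.5. Proof of Theorem 1

Set

$$a=\frac{\delta}{6D},\qquad \ell=\lceil1/a\rceil,\qquad L=\Big\lceil\frac{C_2}{\delta}\log\frac1{\delta\eta}\Big\rceil,$$

$$\omega=C_3^{-L},\qquad \tau=\Big(\frac{\omega\eta^2}{C_1L}\Big)^2,\qquad \varepsilon=\tau\,C_4^{-L}.$$

Here $C_2,C_3,C_4$ are sufficiently large constants, on which the constants $C$ in (11)–(15) do not depend. We have $\ell\le L$, and $\varepsilon\ge(\delta\eta)^{C'/\delta}$ for some $C'=C'(D,J_{\max})$. Suppose that $\operatorname{err}\le\varepsilon$ throughout $\Theta$. We derive the first alternative in (4).

*Choice of the fields.* Draw $\theta'$ as in Lemma 2. Setting one coordinate to a prescribed value increases the expectation of a nonnegative function by at most a factor $C$. By (5) and Markov's inequality, the expected number of vertices that are not good is at most $C^LN\varepsilon/\tau$. We can therefore fix a $\theta'$ for which this number, $N_{\rm bad}$, and the susceptibility satisfy

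$$N_{\rm bad}\le(C/C_4)^LN,\qquad\sum_{k,i}c_{ki}^2\le CN/\eta^2. \tag{11}$$

Let $Q=A(\rho^2)$. Split the walks of length $L$ into those covered by Lemma 1, those with $|\rho_\gamma|<\omega$, and those starting at a vertex that is not good. This gives

$$\mathbf 1^{\mathsf T}Q^L\mathbf 1\le D\Big(4\sum_{k,i}c_{ki}^2+ND^L\omega^2+C^LN_{\rm bad}\Big)\le CN/\eta^2. \tag{12}$$

*A change of basis.* The factor $\eta^{-2}$ must not enter the first bound in (4). We remove it by a diagonal rescaling. Put

$$x=\sum_{n=0}^{L-1}e^{-an}Q^n\mathbf 1.$$

Then $1\le x_e\le C^L$ for every directed edge $e$, and

$$e^{-a}Qx=x-\mathbf 1+e^{-aL}Q^L\mathbf 1. \tag{13}$$

Since $Q\mathbf 1\le C\mathbf 1$, the last term is at most $Cx$, so $Qx\le Cx$. The matrix

$$\tilde A_{ef}=A(r)_{ef}\sqrt{x_f/x_e}$$

is similar to $F'(\nu)$. Its entries are bounded, by (6) and $Qx\le Cx$. It has at most $D$ nonzero entries in each row and column, so $\|\tilde A\|\le C$.

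Call a directed edge $e$ *exceptional* if at least one of the following holds:

- $e^{-aL}(Q^L\mathbf 1)_e>1$;
- $|r_e|>e^a|\rho_e|$;
- $e$ points to a vertex that is not good.

By (6) and (12), the number of exceptional edges satisfies

$$\frac{N_{\rm ex}}N\le\frac{Ce^{-aL}}{\eta^2}+\frac Ca\operatorname{dist}\big(P(\theta'),b(\nu)\big)+\frac{DN_{\rm bad}}N. \tag{14}$$

Let $\Pi$ be the coordinate projection onto the other edges. Equation (13) gives $\Pi Qx\le e^ax$.

*The spectrum.* The matrix $W=(\Pi\tilde A)^\ell\Pi$ differs from $\tilde A^\ell$ by a matrix of rank at most $(\ell+1)N_{\rm ex}$. Each entry of $W$ is a sum over at most $D^\ell$ walks with a common good starting vertex and a common endpoint. By Lemma 1, at most one of them has $|\rho_\gamma|\ge\omega$. Hence

$$W_{ef}^2\le2e^{2a\ell}\,\frac{x_f}{x_e}\Big(\big((\Pi Q)^\ell\big)_{ef}+D^{2\ell}\omega^2\Big).$$

Each row has at most $D^\ell$ nonzero entries, and $(\Pi Q)^\ell x\le e^{a\ell}x$. Thus

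$$\sum_fW_{ef}^2\le2e^{3a\ell}+C^L\omega^2\le3e^{3a\ell}.$$

Write $\mathsf s_j$ for singular values. We apply Weyl's majorization theorem, then the rank inequality for singular values, then $\log^+v\le\frac12\log(1+v^2)$ together with concavity:

$$\begin{aligned}\ell NS(\nu)&\le\sum_j\log^+\mathsf s_j(\tilde A^\ell)\\&\le(\ell+1)N_{\rm ex}\,\ell\log C+\sum_j\log^+\mathsf s_j(W)\\&\le C\ell^2N_{\rm ex}+\frac{DN}2\log(1+3e^{3a\ell}).\end{aligned}$$

It follows that

$$\delta\le S(\nu)\le\frac{CN_{\rm ex}}{aN}+3Da,\qquad\text{and so}\qquad\frac{N_{\rm ex}}N\ge\frac{\delta^2}{C}. \tag{15}$$

For large $C_2$ and $C_4$, the first and third terms in (14) together are less than half of this lower bound. The second term must supply the rest, so $\operatorname{dist}(P(\theta'),b(\nu))\ge\delta^3/C$. □

## 4. Phase transitions

We now take a $D$-regular graph with $D\ge3$, zero fields, and $J_{ij}=\pm\beta$ with arbitrary signs. Put $t=\tanh\beta$. By the weighted Ihara–Bass formula [12], each eigenvalue $\mu$ of the signed adjacency matrix gives two eigenvalues of $F'(0)$, namely the roots of

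$$\lambda^2-t\mu\lambda+(D-1)t^2=0.$$

The paramagnetic fixed point therefore satisfies

$$S(0)\ge\log\big((D-1)t^2\big). \tag{16}$$

Define $\beta_{SG}$ by $(D-1)\tanh^2\beta_{SG}=1$, which is the spin-glass estimate of [4]. For $\beta>\beta_{SG}$, Theorem 1 applies to every such network. If the girth diverges, the Kesten–McKay law shows that a positive fraction of the $\mu$ exceed $2/t$. Each of these gives a root with real part above 1, so no damping stabilizes the fixed point.

### 4.1. Interactions of arbitrary sign

Consider a sequence of these networks with girth tending to infinity. Let $B_r(i)$ be the ball of radius $r$ around $i$. The paramagnetic fixed point predicts that its spins follow the zero-field Boltzmann distribution $P^{\rm tree}$ of the tree $B_r(i)$ itself. We call the fixed point *locally exact* if, for every $r$,

$$\frac1N\sum_i\big\|P|_{B_r(i)}-P^{\rm tree}\big\|_1\to0.$$

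Its prediction for $N^{-1}\log Z$ is

$$\Phi_{\rm Bethe}=\log2+\frac D2\log\cosh\beta.$$

**Theorem 2** *For $\beta>\beta_{SG}$ there is $c(D,\beta)>0$ such that, on every sequence for which the paramagnetic fixed point is locally exact,*

$$\liminf N^{-1}\log Z\ge\Phi_{\rm Bethe}+c(D,\beta).$$

**Proof.** See Appendix A. □

Suppose that one sequence of graphs and signs were locally exact for almost every $\beta\in(0,\beta_1)$. Integrating the energy would give $N^{-1}\log Z\to\Phi_{\rm Bethe}$ on that interval. Theorem 2 then forces $\beta_1\le\beta_{SG}$. In this sense the paramagnetic phase ends no later than the LBP instability on every individual sequence. For regular graphs, this is one direction of the conjecture in [4], with no averaging over disorder.

### 4.2. Antiferromagnetic interactions

One might expect the marginals themselves to be wrong at every $\beta>\beta_{SG}$. This is false.

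**Theorem 3** *For every $\beta>0$ there is $D_0$ such that the following holds for every $D\ge D_0$. There is a sequence of $D$-regular graphs, with girth tending to infinity, on which the paramagnetic fixed point of the uniform antiferromagnet $J_{ij}=-\beta$ is locally exact.*

**Proof.** See Appendix B. □

By (16), these fixed points can be arbitrarily unstable. The perturbation in Theorem 1 is thus necessary, even if accuracy is required of all local marginals.

The graphs store $K$ orthogonal patterns, as in a Hopfield network. The Boltzmann distribution concentrates near these patterns and their negatives, and a symmetry gives them exactly equal weights. Locally, the patterns are independent samples from $P^{\rm tree}$, so their mixture reproduces $P^{\rm tree}$ as $K\to\infty$. Combinations of patterns are excluded by the mechanism behind the dictatorship test for maximum cut [14].

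## 5. Conclusions

We have shown that bulk stability of LBP is necessary for the Bethe approximation to describe a phase of a binary network with bounded degrees and parameters. The result is quantitative and holds for single instances. For regular graphs of large girth in zero field, instability of the paramagnetic fixed point forces an error in the marginals or in the free energy at the given parameters. The marginals alone can be exact where many states coexist.

The perturbation in Theorem 1 is a noisy observation of a sample from the model. We do not know whether independent random fields would suffice. The second bound in (4) is presumably far from optimal. Our results concern linear instability of a fixed point, and we make no claim that stability implies accuracy.

## Appendix A: Proof of Theorem 2

Write $\mathcal H$ for entropy. A sign with mean $t$ has entropy $h=\log(2\cosh\beta)-\beta t$. Local exactness gives

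$$N^{-1}\log Z=N^{-1}\mathcal H(s)+\tfrac D2\beta t+o(1).$$

It therefore suffices to prove

$$\liminf N^{-1}\mathcal H(s)\ge\log2-\tfrac D2(\log2-h)+c. \tag{A.1}$$

*Reduction to a tree.* Let $U_p$ contain each vertex independently with probability $p$. Conditioning on $s_{U_p}$ always includes conditioning on $U_p$. As in [15], the chain rule in a random order gives

$$\mathcal H(s)=\sum_i\int_0^1\mathcal H(s_i\mid s_{U_p\setminus i})\,dp. \tag{A.2}$$

Under $P^{\rm tree}$ on a ball of radius $R$, let $g_R^+(p)$ be the entropy of the central spin given the other spins in $U_p$. Let $g_R^-(p)$ be the same entropy given, in addition, all spins at distance $R$. Neither depends on the signs of the interactions.

We use the boundary irrelevance theorem of Yu and Polyanskiy [16]. For the zero-field Ising Markov chain on the $(D-1)$-ary tree, reveal each spin independently with probability $p>0$. The theorem states that the mutual information between the root and level $R$, given the revealed spins up to that level, tends to zero.

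The posterior at the centre of our ball is a Lipschitz function of the posteriors in its $D$ branches. Hence the monotone sequences $g_R^\pm(p)$ have a common limit $g(p)$.

In (A.2), condition additionally on the spins at distance $R$ from $i$. By the Markov property and local exactness, followed by $R\to\infty$,

$$\liminf N^{-1}\mathcal H(s)\ge\int_0^1g(p)\,dp. \tag{A.3}$$

*Comparison with a planted model.* On the same graphs, let $x$ be uniform on $\{-1,1\}^V$. Put $Y_{ij}=x_ix_j\zeta_{ij}$, with independent signs $\zeta_{ij}$ of mean $t$. Given the $Y_{ij}$ in a ball, the spins $x$ in that ball have the tree distribution with interactions $\beta Y_{ij}$.

Apply (A.2) to $\mathcal H(x\mid Y)$ and discard all conditioning outside the balls. This gives

$$\int_0^1g(p)\,dp\ge\limsup\frac{\mathcal H(x\mid Y)}N=\log2+\frac D2h-\liminf\frac{\mathcal H(Y)}N. \tag{A.4}$$

It remains to show that $Y$ has an extensive entropy deficit.

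*The entropy deficit.* We use the second-moment estimate of Kesten and Stigum [17]. Choose $\gamma>0$ so that $b=(1-\gamma)(D-1)$ satisfies $bt^2>1$. Let $E'$ contain each edge independently with probability $\gamma$.

For an edge $(ij)$, define

$$X_i=\sum_kx_k\prod_{e\in[i,k]}Y_e.$$

The sum runs over the $k\in U_p$ at distance $R$ from $i$ whose path $[i,k]$ avoids $j$ and $E'$. Define $X_j$ symmetrically. Then $\mathbb E\,x_iX_i=p(bt)^R=:\mu$. Grouping pairs of paths by the number $m$ of their common edges gives

$$\frac{\mathbb EX_i^2}{\mu^2}\le\frac{(bt^2)^{-R}}p+\sum_{m\ge0}(bt^2)^{-m}\le\kappa:=1+\frac{bt^2}{bt^2-1},$$

provided $R$ is large in terms of $p$.

For large girth, $\zeta_{ij}$, $x_iX_i$ and $x_jX_j$ are independent. Thus

$$\mathbb E\,Y_{ij}X_iX_j=t\mu^2,\qquad\mathbb E(X_iX_j)^2\le\kappa^2\mu^4.$$

Let $(ij)\in E'$. By Cauchy–Schwarz, the conditional mean of $Y_{ij}$ given $x_{U_p}$ and $Y_{E\setminus E'}$ has second moment at least $t^2/\kappa^2$. Its conditional entropy is therefore at most $\log2-t^2/(2\kappa^2)$.

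Revealing $x_{U_p}$, then $Y_{E\setminus E'}$, then $Y_{E'}$, we obtain

$$\frac{\mathcal H(Y)}N\le p\log2+\frac D2\log2-\frac{\gamma Dt^2}{4\kappa^2}$$

for large $N$. Letting $p\to0$ and using (A.3) and (A.4) proves (A.1) with $c=\gamma Dt^2/(4\kappa^2)$. □

## Appendix B: Proof of Theorem 3

Throughout, $D$ is large in terms of $\beta$. The constants $C$ depend only on $\beta$. In particular, they do not depend on the number $K\ge2$ of patterns.

### B.1. The graphs

Take simple $D$-regular graphs $G_0$ on $n\to\infty$ vertices such that:

- the girth tends to infinity;
- all adjacency eigenvalues except the largest have modulus at most $2\sqrt D$;
- every ball of radius $\ell=\lfloor\frac15\log_{D-1}n\rfloor$ contains at most one cycle.

Such graphs exist. A random regular graph has the last two properties with probability tending to one [18, 19], and it exceeds any fixed girth with probability bounded away from zero [20]. Below, $o(1)$ refers to $n\to\infty$ with all other parameters fixed.

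Orient the edges of $G_0$. For each edge $e$, independently draw a uniform $g_e\in\mathbb Z_K$ and independent signs $\zeta_e(a)$, $a\in\mathbb Z_K$, with mean $-t$.

The graph $G$ has vertices $(v,g,x)\in V(G_0)\times\mathbb Z_K\times\{-1,1\}^{\mathbb Z_K}$. For $e=(v,w)$, join

$$(v,g,x)\quad\text{to}\quad(w,\,g+g_e,\,x'),\qquad x'_a=x_a\,\zeta_e(a-g).$$

This is a cover of $G_0$, so it is $D$-regular and its girth is at least that of $G_0$.

Define the patterns $\xi^a(v,g,x)=x_a$. They are orthogonal and have two further properties.

**(P1)** The map $(v,g,x)\mapsto(v,g+1,(x_{a-1})_a)$ is an automorphism of $G$ that permutes the patterns cyclically.

**(P2)** For large $n$, a ball of fixed radius around a given vertex projects isomorphically into $G_0$. The products $\xi^a_i\xi^a_j$, over its edges and over all $a$, are then independent signs with mean $-t$. This follows by conditioning on all the $g_e$.

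### B.2. The adjacency matrix

Let $M$ be the adjacency matrix of $G$. Use the inner product $\langle f,f'\rangle=N^{-1}\sum_if_if'_i$, and put $\hat f(I)=\langle f,\prod_{a\in I}\xi^a\rangle$ for $I\subseteq\mathbb Z_K$. We claim that, with probability $1-o(1)$,

$$\Big|\frac{\langle f,Mf\rangle}D-\sum_I(-t)^{|I|}\hat f(I)^2\Big|\le CD^{-1/4}\langle f,f\rangle\qquad\text{for all }f. \tag{B.1}$$

We have $\mathbb EM=M_0\otimes T$, where $M_0$ is the adjacency matrix of $G_0$. The operator $T$ averages over $g$ and multiplies $\prod_{a\in I}x_a$ by $(-t)^{|I|}$. Given the eigenvalue bound for $M_0$, it suffices to show that $\|M-\mathbb EM\|\le CD^{3/4}$.

Put $k=10\ell$ and expand $\mathbb E\operatorname{tr}(M-\mathbb EM)^{2k}$ over closed walks in $G_0$. A walk contributes only if it uses each of its edges at least twice, and then it contributes at most $K2^K2^{2k}$.

The subgraph traced by such a walk has at most $k$ edges. Repeatedly delete its leaves, other than the starting vertex, and call the result the *core*.

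The core has degrees at most 13. To see this, take a breadth-first tree of the radius-$\ell$ ball around a core vertex. At most two branches meet the possible extra edge of the ball, and at most one contains the starting vertex. Every other branch entered by the core contains at least $\ell$ core edges. There are at most $k/\ell=10$ such branches.

For a given starting vertex there are at most $(4D)^j$ cores with $j$ edges. At least $2j$ steps of the walk lie in the core, each with at most 13 choices. Half of the remaining steps lead away from the core, with at most $D$ choices each, and the other half are forced.

The total number of contributing walks is thus at most $n(k+1)4^k15^{2k}D^k$. Since $n^{1/(2k)}\to(D-1)^{1/4}$, Markov's inequality proves (B.1). Its failure contributes only $o(1)$ to the probabilities below.

### B.3. Concentration near the patterns

For a spin configuration $s$, let $W(s)=\sum_a\hat s(\{a\})^2$. By (B.1),

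$$-\frac{\langle s,Ms\rangle}D\le t-(t-t^3)\big(1-W(s)\big)+CD^{-1/4}.$$

For a pattern, the left side is at least $t-CD^{-1/4}$. The Boltzmann weight is $\exp(-\beta N\langle s,Ms\rangle/2)$. Summing over the $2^N$ configurations shows that $1-W(s)\le CD^{-1/4}$ with Boltzmann probability $1-o(1)$.

The Friedgut–Kalai–Naor theorem [21] states that a sign-valued function on the cube within squared $L^2$ distance $\epsilon$ of a linear form $\sum_ac_ax_a$ is within squared distance $O(\epsilon)$ of some $\pm x_a$. The implied constant is absolute. Apply it to the sign of the form $\sum_a\hat s(\{a\})x_a$, which is at least as close to that form as $s$ is. We conclude that $s$ differs from some $\pm\xi^a$ at no more than $\alpha N$ sites, where $\alpha=CD^{-1/4}<1/8$.

Let $\Omega_a$ be the set of configurations within Hamming distance $\alpha N$ of $\xi^a$. The $2K$ sets $\pm\Omega_a$ are disjoint. By (P1) and spin reversal they have equal probabilities, so

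$$P(\pm\Omega_a)=\frac1{2K}-o(1). \tag{B.2}$$

We also need a bound on the number $e(X)$ of edges inside a small set $X$. Apply hypercontractivity [22] to the average of $\mathbf 1_X$ over $(v,g)$. It gives

$$\sum_It^{|I|}\,\widehat{\mathbf 1_X}(I)^2\le(|X|/N)^{2/(1+t)}.$$

With (B.1), for large $D$,

$$2e(X)\le tD|X|/16\qquad\text{whenever }|X|\le\alpha N. \tag{B.3}$$

### B.4. Excitations are small

Fix $\xi=\xi^a$ and draw $s$ from $P(\cdot\mid\Omega_a)$. A *cluster* is a connected component of $\{i:s_i\ne\xi_i\}$. Put $w_{ij}=-\xi_i\xi_j$, and let $w(\partial X)$ be the sum of $w$ over the edges leaving $X$.

Reversing a union $X$ of clusters keeps $s$ in $\Omega_a$ and multiplies its weight by $e^{2\beta w(\partial X)}$. This gives the Peierls bound

$$P(X\text{ is a union of clusters}\mid\Omega_a)\le e^{-2\beta w(\partial X)}. \tag{B.4}$$

Define $u_i=(tD/2-\sum_{j\in N_i}w_{ij})^+\le2D$, and $u(X)=\sum_{i\in X}u_i$. Then

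$$w(\partial X)\ge tD|X|/2-u(X)-2e(X). \tag{B.5}$$

Call a connected set $X$ *weak* if $u(X)>tD|X|/32$. A weak set has a subset $X'$ with

$$\sum_{i\in X'}\sum_{j\in N_i}(t-w_{ij})>tD|X|/32.$$

Inside a ball of fixed radius, (P2) and Hoeffding's inequality show that a given set of size $j$ is weak with probability at most $2^je^{-t^2Dj/8192}$. A vertex lies in at most $(4D)^j$ connected sets of size $j$. For large $D$ and every $m\ge1$, therefore,

$$\Pr(\text{a given vertex lies in a weak subset of the ball of size}\ge m)\le2^{-m}. \tag{B.6}$$

Let $Z_m$ be the union of the weak sets with sizes in $[m,Dm]$. By (B.6), $\mathbb E|Z_m|\le2^{-m}N$ for large $n$.

Every connected set of size at least $m$ can be partitioned into connected sets with sizes in $[m,Dm]$. Indeed, a tree of maximum degree $D$ with more than $Dm$ vertices has an edge whose removal leaves two parts of size at least $m$.

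Now let $X$ be connected, with $m\le|X|\le\alpha N$ and $|X\cap Z_m|\le t|X|/64$. The partition gives $u(X)\le tD|X|/16$. By (B.3) and (B.5), $w(\partial X)\ge tD|X|/4$. By (B.4), a given vertex lies in a cluster of this kind with probability at most

$$\sum_{j\ge m}\big(4De^{-\beta tD/2}\big)^j\le2^{-m}.$$

The remaining clusters of size at least $m$ have total size at most $64|Z_m|/t$. So for a uniform vertex $o$, averaging also over $G$,

$$\Pr(o\text{ lies in a cluster of size}\ge m)\le C2^{-m}+o(1). \tag{B.7}$$

### B.5. The local marginals

Fix $r<R$, and centre all balls at $o$. Independently of $s$, draw $s'$ from the Boltzmann distribution conditioned to equal $\xi$ outside $B_R$. Let $Q^a$ be its marginal on $B_r$. The bound (B.4) also holds for $s'$.

Let $U$ be the union of the clusters of $s$ and of $s'$. We bound the probability that a component $X$ of $U$ meets $B_r$ and leaves $B_R$. Such a component has size greater than $R-r$.

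By (B.7), except with probability $C|B_{R+1}|2^{-m}+o(1)$, every such component lies in $B_{R+m}$. By (B.6), except with further probability $|B_r|2^{-(R-r)}$, none of them is weak.

Write $X=X_1\cup X_2$, where $X_1$ and $X_2$ are unions of clusters of $s$ and $s'$ respectively. For given $X$ there are at most $3^{|X|}$ such decompositions. If $X$ is a tree and is not weak, (B.5) gives

$$w(\partial X_1)+w(\partial X_2)\ge\Big(\frac{tD}2-\frac{tD}{16}-4\Big)|X|\ge\frac{tD|X|}4.$$

Apply (B.4) to both samples, and sum over $X$ and its decompositions. For large $D$, the probability in question is at most

$$\epsilon:=C|B_{R+1}|2^{-m}+2|B_r|2^{-(R-r)}+o(1).$$

We finish with a disagreement argument [23]. Consider the pairs $(s,s')$ for which all components of $\{s\ne s'\}\subseteq U$ that meet $B_r$ lie in $B_R$. Exchange $s$ and $s'$ on these components. This involution preserves the product of the Boltzmann weights and exchanges the restrictions to $B_r$.

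If the exchange moves $s$ out of $\Omega_a$, the result lies outside all the sets $\pm\Omega_{a'}$. By (B.2), such pairs have probability $o(1)$. Hence

$$\mathbb E\big\|P(\cdot\mid\Omega_a)|_{B_r}-Q^a\big\|_1\le2\epsilon+o(1).$$

Let $\bar Q^a$ be the average of $Q^a$ and its image under spin reversal. It depends only on the edge products of $\xi^a$ in $B_{R+1}$. By (P2), the $\bar Q^a$ are independent.

Also by (P2), $\xi^a$ multiplied by a uniform sign has distribution $P^{\rm tree}$ on $B_{R+1}$. Resampling $B_R$ given its boundary preserves that distribution, so $\mathbb E\bar Q^a=P^{\rm tree}$ on $B_r$. Averaging over $a$ and using (B.2),

$$\mathbb E\big\|P|_{B_r}-P^{\rm tree}\big\|_1\le2\epsilon+2^{|B_r|}K^{-1/2}+o(1).$$

For each $r$, choose $K$, $R$, $m$ and $n$ large, in that order, so that the right side is below $1/r$ and the girth exceeds $2r+1$. Select a realization of $G$ that meets this bound. The error cannot increase when the ball is made smaller, so the resulting sequence is locally exact. □
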